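# A Smooth Saddle Point Result for Constrained Optimization without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

## I. Introduction

When a program is not concave, a saddle point can often be recovered by modifying the Lagrangian. In 1971, Arrow, Gould and Howe [2] did this for a whole class of twice differentiable multiplier functions, assuming second order sufficiency and strict complementarity. Their modified Lagrangian has a negative definite Hessian at the solution. In 1974, Rockafellar [13] removed strict complementarity for the piecewise quadratic augmented Lagrangian, which in general then has no Hessian at the solution. Further multiplier functions were studied by Mangasarian [9], Sun, Li and McKinnon [17], Wu and Luo [18], and Dolgopolik [6]. In 2023, Rockafellar [14] showed that strong concavity of the augmented Lagrangian around its saddle point is equivalent to the *strong* second order condition.

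For inequality constraints these constructions are separable, with one term for each constraint, and separability is a real obstacle. Consider maximizing $f=-x_1^2-x_2^2-6x_1x_2$ over $x\ge0$. The origin satisfies the ordinary second order sufficiency conditions. Suppose $\Phi=f+a(x_1)+b(x_2)$ has a local maximum there, where $a,b$ vanish at $0$ and are nonnegative on $R_+$. Then $\Phi$ is not twice differentiable at the origin, for otherwise $a''(0),b''(0)\ge0$ and its Hessian would be positive in the direction $(1,-1)$. It is not locally concave either: $a(t),b(t)\le t^2$ for small $t>0$, so $\Phi(t,t)\le-6t^2$, whereas $\Phi(2t,0),\Phi(0,2t)\ge-4t^2$. Yet adding the product $6x_1x_2$ to $f$ gives $-x_1^2-x_2^2$.

In this paper we add one term of this kind, with a copositive matrix as its multiplier, to the function of [2]. The saddle point theorem of [2] then holds under ordinary second order sufficiency alone, and the negative definite Hessian is retained. Neither strict complementarity nor a constraint qualification is needed.

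We also determine how many constraints must be coupled in one twice differentiable term if every objective with a given gradient and satisfying second order sufficiency is to be handled. Let $r$ be the number of facets of the critical cone. No coupling is needed if $r\le1$, and pairs suffice if $r\le4$. If the multipliers are bounded or the constraints affine, both limits are exact for every constraint system. For $r\ge5$ even groups of four then fail, and with linearly independent active gradients all $r$ constraints must be coupled. Finally, we obtain a global result for polynomial programs with compact feasible set whose solutions satisfy second order sufficiency with $r\le4$.

Products of constraints are familiar in global optimization [8, 16], as are copositive multipliers in quadratic programming [4]. Our existence proof combines the Hessian calculation of [2] with matrix results of Martin and Jacobson [11] and Diananda [5]. Anstreicher and Burer [1] exploited the latter for low-dimensional simplices and boxes. For an orthant, the failure at five is due to Horn (see [7]). The failure for *every* cone with five or more facets appears to be new, as do the saddle point theorems.

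## II. Reduction to a Nondegenerate Unconstrained Problem

Consider the program

$$\text{(P)}\qquad \max_{x\in R^n} f(x)\quad\text{subject to}\quad g_i(x)\le0,\ i=1,\dots,m,\qquad h_j(x)=0,\ j=1,\dots,p,$$

with twice differentiable data. Put $L(x,\mu,\psi)=f(x)-\langle\mu,g(x)\rangle-\langle\psi,h(x)\rangle$.

Let $\lambda(\xi,\eta,\alpha)$, $\eta\ge0$, and $\phi(\xi,\eta,\alpha)$, $\eta\in R$, be defined for $\alpha>0$. They are to be differentiable in $\xi$, and twice so near $\xi=0$. Subscripts denote derivatives in $\xi$. With the numbering of [2], we require

(i) $\lambda_1(0,\eta,\alpha)=\eta$;

(ii) $\lambda_1(\xi,0,\alpha)=0$ for $\xi<0$;

(iii) $\lambda_{11}(0,\eta,\alpha)\to\infty$ as $\alpha\to\infty$, for each $\eta>0$;

(iv) $\lambda(\xi,\eta,\alpha)\le\lambda(0,\eta,\alpha)$ for $\xi\le0$;

(v) $\phi_1(0,\eta,\alpha)=\eta$;

(vi) $\phi_{11}(0,\eta,\alpha)\to\infty$ as $\alpha\to\infty$, for each $\eta$.

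Property (iv) is slightly weaker than the monotonicity assumed in [2]. Examples are

E1: $\lambda=(\eta/\alpha)\exp(\alpha\xi)$,

E2: $\lambda=\eta\xi(1+\alpha\xi)^2$,

E3: $\phi=\eta\xi+\alpha\xi^2$.

A symmetric matrix $C$ is *copositive* if $s^TCs\ge0$ for all $s\ge0$, or equivalently for all $s\le0$. For $\mu\in R^m_+$, $\psi\in R^p$ and a copositive $m\times m$ matrix $C$, define

$$
\begin{aligned}
P(x,\mu,\psi,C,\alpha)=f(x)&-\sum_i[\lambda(g_i(x),\mu_i,\alpha)-\lambda(0,\mu_i,\alpha)]\\
&-\sum_j[\phi(h_j(x),\psi_j,\alpha)-\phi(0,\psi_j,\alpha)]+\tfrac12 g(x)^TCg(x).
\end{aligned}
$$

For $C=0$ this is the function $\bar P$ of [2]. By (iv) and copositivity,

$$P(x,\mu,\psi,C,\alpha)\ge f(x)\quad\text{for every feasible }x.\tag{1}$$

Fix a point $x^*$, at which derivatives are evaluated unless stated otherwise. Let $I=\{i:g_i(x^*)=0\}$. The *critical cone* is

$$K=\{y:\ \nabla f^Ty=0,\quad \nabla g_i^Ty\le0\ (i\in I),\quad \nabla h_j^Ty=0\ (\text{all }j)\}.$$

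The ordinary second order sufficiency conditions on $(x^*,\mu,\psi)$ are

(a) $\nabla L(x^*,\mu,\psi)=0$;

(b) $x^*$ is feasible;

(c) $\mu\ge0$, and $\mu_i=0$ for $i\notin I$;

(d) $y^T\nabla^2L(x^*,\mu,\psi)y<0$ for all nonzero $y\in K$.

Assume (a)–(c) can be satisfied, and call any pair $(\mu,\psi)$ satisfying them a *multiplier*. Let $I_+$ be the set of $i$ with $\mu_i>0$ for some multiplier, and let $I_0=I\setminus I_+$. Call a multiplier *maximal* if $\mu_i>0$ for all $i\in I_+$. Maximal multipliers exist, by averaging. Since $K$ does not depend on the multiplier, (d) survives a small step towards a maximal one. Thus **if (d) holds at some multiplier, it holds at maximal multipliers arbitrarily near it.**

Let $E$ be the matrix with rows $\nabla g_i^T$, $i\in I_+$, and $\nabla h_j^T$, $j=1,\dots,p$. Let $V$ be its null space, and put $l_i(y)=-\nabla g_i^Ty$ on $V$. Condition (a) at a maximal multiplier gives

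$$K=\{y\in V:\ l_i(y)\ge0,\ i\in I_0\}.$$

Some $y\in V$ makes all these inequalities strict. Otherwise, by Gordan's theorem, a nontrivial nonnegative combination of the $\nabla g_i$, $i\in I_0$, would lie in the row space of $E$. Adding a small multiple of that linear relation to a maximal multiplier would make $\mu_i>0$ for some $i\in I_0$, which is impossible.

Hence $K$ has interior in $V$. Choose a minimal set $F\subset I_0$ of inequalities defining $K$ in $V$. Then $r=|F|$ is the number of facets of $K$. It is at most the number of active constraints with $\mu_i=0$, for any multiplier. Under strict complementarity $r=0$.

In place of Finsler's Lemma we use the following result. Its first assertion is essentially that of Martin and Jacobson [11]; a proof is in the Appendix.

**Lemma 1:** Let $Q$ be symmetric and let $A$ have $r$ rows. Suppose $y^TQy<0$ whenever $y\ne0$, $Ey=0$ and $Ay\le0$. Then $Q+A^TCA-\beta E^TE$ is negative definite for some copositive $C$ and some $\beta>0$. If $r\le4$, then $C$ can be taken to have nonnegative entries and zero diagonal.

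**Theorem 1:** Assume (i)–(vi), and let (a)–(d) hold with a maximal multiplier $(\mu^*,\psi^*)$. Then there is a copositive matrix $C^*$, zero outside $F\times F$, such that for all sufficiently large $\alpha$ the function $P(\cdot,\mu^*,\psi^*,C^*,\alpha)$ has zero gradient and negative definite Hessian at $x^*$. If $r\le4$, one can take $C^*$ with nonnegative entries and zero diagonal. In particular, $C^*=0$ will do if $r\le1$.

**Proof:** Let $A$ have rows $\nabla g_i^T$, $i\in F$, so that $K=\{y:Ey=0,\ Ay\le0\}$. Apply Lemma 1 to $Q=\nabla^2L(x^*,\mu^*,\psi^*)$, and extend the resulting $C$ by zeros to obtain $C^*$. Since $g_i(x^*)=0$ for $i\in F$, the term $\frac12g^TC^*g$ has gradient $0$ and Hessian $A^TCA$ at $x^*$.

For $i\notin I$, the $i$th term of $P$ vanishes near $x^*$ by (ii). For $i\in I_0$ we have $\mu_i^*=0$, and (i), (ii) give $\lambda_1(0,0,\alpha)=\lambda_{11}(0,0,\alpha)=0$. Using (i) and (v) for the remaining terms, we obtain $\nabla P=\nabla L=0$ and

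$$\nabla^2P=Q+A^TCA-\sum_{i\in I_+}\lambda_{11}(0,\mu_i^*,\alpha)\nabla g_i\nabla g_i^T-\sum_j\phi_{11}(0,\psi_j^*,\alpha)\nabla h_j\nabla h_j^T.$$

By maximality, (iii) and (vi), every coefficient in the two sums exceeds $\beta$ once $\alpha$ is large. Then $\nabla^2P$ is the sum of $Q+A^TCA-\beta E^TE$ and a negative semidefinite matrix. □

## III. A Local Saddle Point Result

**Theorem 2:** Assume (i)–(vi), and let (a)–(d) hold for some multiplier. Then there are a multiplier $(\mu^*,\psi^*)$, arbitrarily near the given one, and a matrix $C^*$ as in Theorem 1, with the following property. For each sufficiently large $\alpha$ there are $\delta>0$ and a neighborhood $N$ of $x^*$ such that

$$P(x,\mu^*,\psi^*,C^*,\alpha)+\delta\|x-x^*\|^2\le P(x^*,\mu^*,\psi^*,C^*,\alpha)\le P(x^*,\mu,\psi,C,\alpha)$$

for all $x\in N$, all $(\mu,\psi)\in R^m_+\times R^p$ and all copositive $C$. The middle term equals $f(x^*)$. If the second derivatives of $f,g,h,\lambda,\phi$ are continuous, $P(\cdot,\mu^*,\psi^*,C^*,\alpha)$ is strongly concave near $x^*$. If the given multiplier is maximal, it need not be changed.

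**Proof:** Pass to a nearby maximal multiplier satisfying (d). The left inequality and the concavity follow from Theorem 1 and Taylor's formula.

At $x^*$, the terms of $P$ belonging to equality constraints and active inequalities vanish. Those with $i\notin I$ vanish because $\mu_i^*=0$ and $\lambda(\cdot,0,\alpha)$ is constant on $(-\infty,0]$. Also $C^*g(x^*)=0$. Thus the middle term is $f(x^*)$, and the right inequality is (1). □

Under strict complementarity the multiplier is maximal and $C^*=0$, so Theorem 2 of [2] is recovered by setting $C=0$. The function of [2] continues to work unchanged when $r=1$. When $r\le4$, the new term can be restricted to $\sum_{i<j}C_{ij}g_ig_j$ with ordinary multipliers $C_{ij}\ge0$.

With E1 and E3, $P$ is as smooth as the data and affine in $(\mu,\psi,C)$. For twice continuously differentiable data it is therefore strongly concave in $x$ and convex in the multipliers, throughout a neighborhood of the saddle point.

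## IV. The Amount of Coupling Required

We now show that the dependence on $r$ is not an accident of the construction. Put $w^*=(x^*,g(x^*),0)$. By a *term* we mean a function $\Lambda(x,\xi,\zeta)$, twice differentiable near $w^*\in R^n\times R^m\times R^p$, such that

$$\Lambda(w^*)=0,\qquad \Lambda(x,\xi,0)\le0\quad\text{whenever }\xi\le0.$$

Its *order* is the number of variables $\xi_i$, $i\in I_0$, on which it depends. Dependence on $x$ and on the other constraints is unrestricted. A *modified Lagrangian of order $k$* is a function

$$\Phi(x)=f(x)-\sum_\Lambda\Lambda(x,g(x),h(x)),$$

where the sum is finite and every term has order at most $k$. The conditions on the terms ensure that a local maximum of $\Phi$ at $x^*$ proves local optimality in (P). Separable constructions have order 1.

For $S\subset I_0$, let $K_S=\{y\in V:l_i(y)\ge0,\ i\in S\}$. Let $\mathcal S_k$ be the cone of quadratic forms on $V$ that can be written as $\sum_{|S|\le k}B_S$, with each $B_S$ a quadratic form nonnegative on $K_S$. Taking $S$ empty shows that $\mathcal S_k$ contains the positive semidefinite forms. It is closed, by (B) of the Appendix.

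**Lemma 2:** If $\Phi$ has order $k$ and $\nabla\Phi(x^*)=0$, there is a multiplier $(\mu,\psi)$ such that the form $\nabla^2\Phi(x^*)-\nabla^2L(x^*,\mu,\psi)$, restricted to $V$, belongs to $\mathcal S_k$.

**Proof:** Each term has a local maximum at $w^*$ on the set $\{\xi\le0,\ \zeta=0\}$. Hence at $w^*$ we have $\Lambda_x=0$, $\Lambda_{\xi_i}\ge0$ for $i\in I$, and $\Lambda_{\xi_i}=0$ for $i\notin I$. Put $\mu=\sum\Lambda_\xi$ and $\psi=\sum\Lambda_\zeta$. Since $\nabla\Phi=0$, this pair is a multiplier. For $i\in I_0$ it follows that $\mu_i=0$, and so $\Lambda_{\xi_i}=0$ for every term.

For $y\in V$, let $w=(y,(\nabla g_i^Ty)_{i=1}^m,0)$. Then $\nabla\Lambda(w^*)^Tw=0$, and the chain rule gives

$$y^T(\nabla^2\Phi-\nabla^2L)y=-\sum_\Lambda w^T\nabla^2\Lambda(w^*)w.$$

Fix a term, let $S\subset I_0$ index the variables $\xi_i$, $i \in I_0$, on which it depends, and let $y\in K_S$. Replacing the components $i\in I_0\setminus S$ of $w$ by zero does not change $\Lambda(w^*+tw)$. After this replacement, $w^*+tw$ has $\xi\le0$ and $\zeta=0$ for small $t>0$. Thus $\Lambda(w^*+tw)\le0$, and $w^T\nabla^2\Lambda(w^*)w\le0$. □

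Forms in $\mathcal S_k$ are nonnegative on $K$. So if a modified Lagrangian of any order has zero gradient and negative definite Hessian at $x^*$, then (d) holds for some multiplier. The second order hypothesis of Theorem 1 therefore cannot be weakened.

The next lemma is proved in the Appendix.

**Lemma 3:** In each of the following cases, some quadratic form on $V$ is positive on $K\setminus\{0\}$ and lies outside $\mathcal S_k$:

1. $r\ge2$ and $k=1$;
2. $r\ge5$ and $k=4$;
3. $r\ge5$, $k=r-1$, and the $l_i$, $i\in I_0$, are linearly independent.

Now fix the constraints, the point $x^*$ and the vector $\nabla f(x^*)$. These determine the multipliers and $K$. Let $k^*$ be the least $k\ge1$ such that every objective with this gradient, satisfying (d) for some multiplier, has a modified Lagrangian of order $k$ with a local maximum at $x^*$.

**Theorem 3:** Suppose the set of multipliers is nonempty, and that it is bounded or the constraints are affine. Then

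$$k^*=1\ \text{ if } r\le1,\qquad k^*=2\ \text{ if } 2\le r\le4,\qquad 5\le k^*\le r\ \text{ if } r\ge5.$$

If $r\ge5$ and the gradients $\nabla g_i$, $i\in I$, and $\nabla h_j$ are linearly independent, then $k^*=r$.

**Proof:** The upper bounds follow from Theorem 1 with E1 and E3. The term $-\frac12\xi^TC^*\xi$ has order at most $r$. For $r\le4$ it splits into the terms $-C^*_{ij}\xi_i\xi_j$ of order at most 2, and for $r\le1$ it is absent.

For the lower bounds, take $k$ and a form $q$ from the relevant case of Lemma 3. Linear independence of the active gradients implies that of the $l_i$ on $V$. Extend $q$ to $R^n$, and put $f_t(x)=f(x)-\frac t2q(x-x^*)$, with Lagrangian $L_t$. Then

$$-t^{-1}y^T\nabla^2L_t\,y=q(y)-t^{-1}y^T\nabla^2L\,y.$$

By hypothesis, $\nabla^2L$ is bounded over the multipliers. As $\mathcal S_k$ is closed, we can choose $t$ so large that, for every multiplier, this form is positive on $K\setminus\{0\}$ and lies outside $\mathcal S_k$ on $V$. In particular, $f_t$ satisfies (d).

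Suppose a modified Lagrangian $\Phi$ of order $k$ for $f_t$ had a local maximum at $x^*$. Then $-\nabla^2\Phi$ would be positive semidefinite. Lemma 2 would place

$$-\nabla^2L_t=(\nabla^2\Phi-\nabla^2L_t)-\nabla^2\Phi$$

in $\mathcal S_k$ for some multiplier, a contradiction. □

## V. A Global Result for Polynomial Programs

For polynomial data, the smooth local result can be made global by admitting polynomial multipliers. The *preordering* generated by finitely many elements of a ring consists of the sums of squares times products of those elements, and all sums of such expressions. We use the following theorem of Scheiderer [15, Corollary 3.17].

> Let finitely many polynomials $u_i$ define a compact set $X=\{x:u_i(x)\ge0\text{ for all }i\}$. Let the polynomial $u$ be nonnegative on $X$, with finitely many zeros there. If at each such zero $z$ it belongs to the preordering generated by the $u_i$ in the formal power series ring $R[[x-z]]$, then it belongs to the preordering they generate in $R[x]$.

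**Theorem 4:** Let (P) have polynomial data, a nonempty compact feasible set and optimal value $f^*$. Suppose every global solution satisfies (a)–(d) for some multiplier, with a critical cone having at most four facets. Then there are sums of squares of polynomials $\sigma_S$, $S\subset\{1,\dots,m\}$, and polynomials $\tau_j$ such that

$$f+\sum_{S\ne\emptyset}\sigma_S\prod_{i\in S}(-g_i)-\sum_j\tau_jh_j=f^*-\sigma_\emptyset.\tag{2}$$

Conversely, let $K\subset R^n$ be any polyhedral cone with interior and at least five facets. Then some quadratic objective on the intersection of $K$ with the unit ball has the unique solution $0$, satisfies (a)–(d) there with critical cone $K$, and admits no identity (2).

**Proof:** Let $T$ be the preordering generated by the $-g_i$ and $\pm h_j$. It contains every multiple of $h_j$, and (2) says that $f^*-f\in T$. By Theorem 2 and (1) the solutions are isolated, so by compactness they are finite in number.

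At a solution $x^*$, form $P=P(\cdot,\mu^*,\psi^*,C^*,\alpha)$ from Theorem 1, using E2, E3 and a nonnegative $C^*$. Inspection shows that $P-f\in T$.

With $v=x-x^*$, we can write $f^*-P=v^TM(v)v$, where $M$ is a symmetric polynomial matrix and $M(0)$ is positive definite. The Cholesky factorization of $M$ can be carried out in $R[[v]]$, since every pivot has a positive constant term. Hence $f^*-P$ is a sum of squares in $R[[v]]$. Scheiderer's theorem now applies to $f^*-f=(f^*-P)+(P-f)$.

For the converse, write $K=\{l_i\ge0\}$ using its facets. Take $q$ from case 2 of Lemma 3, and maximize $-q$ subject to $l_i\ge0$ and $\|x\|^2\le1$. The origin is the unique solution, and (a)–(d) hold with zero multipliers.

An identity (2) would express $q$ as a sum of polynomials $\sigma\prod_{i\in S}l_i$, with $\sigma$ a sum of squares, some of them multiplied by $1-\|x\|^2$. The lowest homogeneous part of each nonzero summand is nonnegative on $K$, which has interior, so the parts of least degree cannot cancel. Therefore $q$ is the sum of those lowest parts which have degree two. Each of these is a positive semidefinite form or a positive multiple of some $l_il_j$. This contradicts $q\notin\mathcal S_4$. □

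The left side of (2) is a Lagrangian with polynomial multipliers. It is at most $f^*$ on all of $R^n$. At a solution it is at least $f^*$ for every choice of sums of squares $\sigma_S$ and polynomials $\tau_j$. Thus (2) provides a global saddle point.

Identity (2) also shows that the semidefinite hierarchy built on products of constraints is exact at a finite level. The theorems of Marshall [10] and Nie [12] give finite convergence without products, under an archimedean hypothesis. Nie's theorem assumes linear independence and strict complementarity in addition to second order sufficiency. Theorem 4 requires products, but neither of these two assumptions.

## APPENDIX

Two elementary facts will be used.

**(A)** Let $q,q'$ be quadratic forms with $q'\ge0$, and let $Z$ be a closed cone. If $q>0$ at every nonzero point of $Z$ where $q'=0$, then $q+\beta q'>0$ on $Z\setminus\{0\}$ for large $\beta$. Indeed, the open sets $\{q+\beta q'>0\}$ increase with $\beta$ and cover the compact set of unit vectors in $Z$.

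**(B)** A finite sum of closed cones of quadratic forms, all nonnegative on one cone $Z$ with interior, is closed. Indeed, along a convergent sequence of sums, each summand is bounded on the part of $Z$ in the unit ball. It is therefore bounded as a form, and we may pass to convergent subsequences.

**Proof of Lemma 1:** Choose $\varepsilon>0$ such that the hypothesis also holds for $Q+\varepsilon\,\mathrm{Id}$, and put $G=-Q-\varepsilon\,\mathrm{Id}$. By (A), there is $\beta>0$ such that

$$\Gamma(y,s)=y^TGy+\beta\|Ey\|^2+\beta\|Ay-s\|^2$$

is positive for all $(y,s)\ne0$ with $s\le0$. Setting $s=0$ shows that $W=G+\beta E^TE+\beta A^TA$ is positive definite. Consequently, for every $s\in R^r$,

$$\min_y\Gamma(y,s)=s^TCs,\qquad C=\beta\,\mathrm{Id}-\beta^2AW^{-1}A^T.$$

This $C$ is copositive, since $\Gamma\ge0$ for $s\le0$. For every $y$,

$$y^T(G+\beta E^TE)y=\Gamma(y,Ay)\ge y^TA^TCAy,$$

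that is, $y^T(Q+A^TCA-\beta E^TE)y\le-\varepsilon\|y\|^2$.

Diananda's theorem [5] states that a copositive matrix of order at most four is the sum of a positive semidefinite matrix and a symmetric matrix with nonnegative entries. Move the diagonal of the second summand into the first. Discarding the semidefinite summand then preserves the last inequality. □

**Proof of Lemma 3:** Since $\mathcal S_k$ is closed, it suffices to find a form outside $\mathcal S_k$ which is nonnegative on $K$, and then add $\varepsilon\|y\|^2$.

*Case 1.* A form nonnegative on a half-space is positive semidefinite, so every member of $\mathcal S_1$ is. For distinct $i,j\in F$, the functions $l_i,l_j$ are linearly independent. Their product is indefinite and nonnegative on $K$.

*Case 2.* There are three steps.

*Step 1. There is a three-dimensional subspace $U\subset V$ such that $K\cap U$ is the cone over a convex polygon with at least five edges.*

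After restriction to a complement of its largest linear subspace, $K$ is the cone over a polytope $\Pi$ with $r\ge5$ facets and of some dimension $\nu\ge2$. By induction, it suffices to find, for $\nu\ge3$, a hyperplane section of dimension $\nu-1$ with at least five facets.

We use hyperplanes which avoid the vertices and have vertices on both sides. The facets of such a section correspond to the facets of $\Pi$ that are cut, and its vertices correspond to the edges that are cut.

If $\nu\ge4$, separate the two endpoints of an edge from the other vertices. Every facet containing either endpoint is cut, since it has at least three vertices. At least $\nu$ facets contain the first endpoint, and at least one more contains the second but not the first. This gives at least five.

If $\nu=3$ and some vertex has degree at least four, separate an edge at that vertex in the same way. At least $3+2=5$ edges are cut.

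If $\nu=3$ and all degrees are three, some facet has at least four vertices, for otherwise Euler's formula gives $r=4$. Choose a linear function which takes distinct values at the vertices and is smaller at the vertices of this facet than at all others. Its three lowest vertices lie in the facet, so they span at most two edges of $\Pi$. A plane separating them from the rest cuts at least $9-4=5$ edges.

*Step 2. Let $\mathcal R$ be the cone of forms on $U$ generated by the positive semidefinite forms and the products of two edge functions of the polygon. Some form nonnegative on $K\cap U$ lies outside $\mathcal R$.*

Here an edge function is a nonzero linear function on $U$, nonnegative on the polygon and zero on one edge. Let $v_1,\dots,v_s$, $s\ge5$, be the vertices in cyclic order. Let $a,b,c$ be edge functions for $v_1v_2$, $v_2v_3$, $v_3v_4$. Let $d$ be a linear function which is zero at $v_1,v_4$, negative at $v_2,v_3$, and positive at the other vertices.

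For large $\gamma$, the inequalities

$$d\le\gamma a,\qquad d\le\gamma c,\qquad b\le\gamma(a+c)$$

hold at $v_1,v_4,\dots,v_s$, and hence on the part of the polygon where $d\ge0$. There $bd\le\gamma(ad+cd)\le2\gamma^2ac$. On the remaining part $bd\le0$. Thus

$$q_0=2\gamma^2ac-bd$$

is nonnegative on $K\cap U$. It vanishes at $v_1,\dots,v_4$.

If $q_0\in\mathcal R$, every summand vanishes at these four points. They span $U$, so the semidefinite summand is zero. A product of two edge functions vanishes at all four only if its two edges cover them. Since $v_4v_1$ is not an edge, that product is a multiple of $ac$. Then $bd$ is also a multiple of $ac$. This is false at the midpoint of $v_1v_2$, where $a=0$ and $bd<0$.

*Step 3. Return to $V$.*

By (B), $\mathcal R$ is closed, so $q_1=q_0+\varepsilon\|y\|^2\notin\mathcal R$ for small $\varepsilon>0$. Let $\pi$ be the orthogonal projection onto $U$. By (A), the form

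$$q(y)=q_1(\pi y)+\beta\|y-\pi y\|^2$$

is positive on $K\setminus\{0\}$ for large $\beta$.

Suppose $q=\sum_{|S|\le4}B_S$ with $B_S\ge0$ on $K_S$. Fix $S$ and $\delta>0$, and apply Lemma 1 on $U$, with $E=0$, to $-B_S-\delta\|y\|^2$. It shows that, on $U$, the form $B_S+\delta\|y\|^2$ is a positive definite form plus a nonnegative combination of products $l_il_j$.

Each $l_i$ is nonnegative on $K\cap U$. By Farkas' lemma, its restriction to $U$ is a nonnegative combination of edge functions. Letting $\delta\to0$, we conclude that the restriction of $B_S$ to $U$ lies in $\mathcal R$. Summing gives $q_1\in\mathcal R$, a contradiction.

*Case 3.* Here $I_0=F$. Number its elements $1,\dots,r$, and put $z_i=l_i(y)$. Horn's form [7] is

$$
\begin{aligned}
H(z)&=(z_1+\dots+z_5)^2-4(z_1z_2+z_2z_3+z_3z_4+z_4z_5+z_5z_1)\\
&=(z_1-z_2+z_3-z_4+z_5)^2+4z_2z_5+4z_1(z_4-z_5).
\end{aligned}
$$

It is nonnegative for $z\ge0$, because by cyclic symmetry we may suppose $z_5$ is the least coordinate. Splitting one variable, as in Baumert [3], put

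$$q=H(z_1,z_2,z_3,z_4,z_5+\dots+z_r).$$

Restrict to a subspace of $V$ on which the $z_i$ are coordinates, with unit vectors $e_i$. The form $q$ vanishes at

$$e_1+e_2,\quad e_2+e_3,\quad e_3+e_4,\quad e_4+e_j,\quad e_j+e_1\qquad(5\le j\le r).\tag{3}$$

These vectors span $R^r$, since for each $j$ their index pairs form a cycle of odd length.

Suppose $q=\sum_{|S|<r}B_S$ with $B_S\ge0$ on $K_S$. Let $B$ be the matrix of one summand $B_S$. This summand is zero at each vector $u$ in (3). Choose $i\notin S$. Since $u+te_i\in K_S$ for all real $t$, we have $e_i^TBu=0$. As the vectors $u$ span, $B_{ii}=0$.

If $u=e_a+e_b$, small changes in its two positive coordinates stay in $K$. Hence $e_a^TBu=e_b^TBu=0$, which gives $B_{aa}=B_{bb}$. The pairs in (3) connect all the indices, so $B$ has zero diagonal. This holds for every summand, contradicting $q(e_1)=1$. □
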